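# Tenure-Sketch: Matching the Top-k Items on Any Fixed Stream with k + O(log³ N) Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacement-based sketches such as Stable-Sketch remember only the keys they are currently counting. We ask whether such a table can do as well as one that holds the $k$ most frequent items from the start. We score a table by its *stability*, the number of hits minus the number of admissions.

We present Tenure-Sketch, which has $k+O(\log^3 N)$ entries and keeps no record of any other key. On every stream that is fixed in advance and has known length $N\ge k$, its expected stability is at least the total frequency of the top $k$ items minus $O(\sqrt{kN})$. This loss is optimal for tables of any size that access keys only through equality tests.

With exactly $k\ge2$ entries the loss is $O(\sqrt{kN}+N\log^3k/k)$. For $Ck\le N\le k^3/\log^6k$, with $C$ a large constant, this matches the lower bound for caches with unlimited metadata. Spare entries cannot always be avoided: for $k=1$, an equality-testing table with one entry loses $\Omega(N/\log^2N)$.

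## KEYWORDS

sketch, data stream, bucket stability, heavy items, regret

## 1 INTRODUCTION

Many measurement systems place a small table of keys in front of a fast stream. An arrival is recorded when its key is in the table. Otherwise a replacement rule decides whether the key gets in. RAP [2], HeavyKeeper [3] and Stable-Sketch [1] all use such rules, and each of them shields entries with large counts.

Stable-Sketch adds a second statistic, *bucket stability*. Apart from its initial value and a floor at zero, this is the number of hits in a bucket minus the number of replacements. The error bound of [1] assumes that a heavy item never leaves once it has entered. A table in which the heaviest items enter at once and stay would have stability close to their total frequency. We show that this level of stability can be reached without that assumption and without any assumption on arrival order.

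### 1.1 Motivation

A replacement rule with such a guarantee faces three difficulties.

(i) **Arbitrary order:** After $b$ hits, a Stable-Sketch bucket decays with probability about $1/b^2$. Early bursts can therefore shut out an item that dominates the rest of the stream. A rule that admits every missed key has the opposite problem, since rare items keep displacing useful ones.

(ii) **No memory of absent keys:** Learning-based caching policies [4–7] come within about $\sqrt{kN}$ hits of the top $k$ items. They do so by keeping scores for keys outside the cache, and the number of these scores can grow polynomially with $N$. Stable-Sketch is designed to avoid auxiliary candidate structures.

(iii) **Tight capacity:** Sketch analyses usually give up a constant factor in the number of entries. For tables of the same size as the benchmark, that can mean losing a constant fraction of all hits. The overhead has to be additive.

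### 1.2 Contributions

All upper bounds hold in expectation, for a stream of known length $N\ge k$ that does not depend on the algorithm's coins.

First, Tenure-Sketch **matches the top $k$ items up to $O(\sqrt{kN})$ using $k+O(\log^3N)$ entries** (Theorem 4.2). Hits on all its entries count. It never overestimates, and its update time is constant in the amortized expected sense.

Second, with **exactly $k\ge2$ entries** its loss per arrival is $O(\sqrt{k/N}+\log^3k/k)$ (Corollary 4.4). For $Ck\le N\le k^3/\log^6k$, remembering absent keys thus improves the worst-case loss by at most a constant factor.

Third, we prove two **lower bounds for equality-testing tables**. The $\sqrt{kN}$ loss in stability is unavoidable, and for $k=1$ a table without spare entries has nearly linear loss (Theorems 5.1 and 5.2).

The results are asymptotic. Our constants are large and unoptimized, and we report no experiments.

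## 2 PROBLEM STATEMENT

Appendix A lists the main symbols.

**Data Stream:** The stream is a fixed sequence of $N$ items, and $V(f)$ is the frequency of item $f$. We write $\mathrm{OPT}_k$ for the sum of the $k$ largest frequencies.

**Table:** A table holds a set of keys and is initially empty. An arrival is a *hit* if its key is held, and a *miss* otherwise. A key can enter only on its own miss, which is then an *admission*. Keys can be removed at any time.

**Stability and Regret:** The *stability* of a run is hits minus admissions. The *regret* is $\mathrm{OPT}_k$ minus the expected stability. An upper bound on regret also bounds $\mathrm{OPT}_k$ minus the expected number of hits.

**Equality-Testing Table:** Such a table learns about an arrival only which held key, if any, it equals. It may use random coins and keep unlimited statistics about these answers. Tenure-Sketch is of this type.

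## 3 TENURE-SKETCH DESIGN

We explain the three ideas behind the design and then give the data structure and its operations.

### 3.1 Rationale

(i) *Entries pay rent.* As in Misra–Gries [8], a hit increments a counter, and a *sweep* decrements all counters when the table is full. As in sample-and-hold [9, 10], a miss is admitted only with probability about $p$.

Suppose there are $\Lambda$ sweeps, each over at least $k$ entries. Then hits and admissions have paid $k\Lambda$ in rent. To match $\mathrm{OPT}_k$, it remains for each top item $f$ to collect its surplus $V(f)-\Lambda$. If the sweep times were fixed in advance, $f$ would miss only $O(1/p)$ of this surplus in expectation. The regret would be $O(k/p+pN)$.

(ii) *The capacity is noisy.* Sweep times are not fixed. Admitting $f$ can trigger the very sweeps that evict it. We therefore perturb the capacity with binary-tree noise [11, 12], which hides any single stay of $f$ in the table. This is not enough, because an item can enter and leave about $\sqrt{N/k}$ times. Hiding that many changes in the sense of differential privacy requires polynomially large noise [13].

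(iii) *Some entries retire.* At admission, an entry may receive a random limit. It leaves when its counter reaches the limit, and the table keeps that amount as a gain that later sweeps cannot take back.

We show that the sweep times can reveal much about $f$ only if its arrivals and the sweeps produce many up-and-down swings. The same swings make retiring entries profitable, and this profit exceeds the damage caused by the leak. This comparison is the main new step.

### 3.2 Data Structure

For $1\le k\le N$, set

$$d=\lceil\log_2N\rceil+2,\qquad n=2^d-1,\qquad H=\lceil\sqrt{N/k}\,\rceil,$$
$$p=\frac1{100H},\qquad \sigma=10^6d^2,\qquad g=10\sigma d.$$

An entry is a triple (key, counter $c$, limit $\ell$). A random *label* takes the following values:

- $\infty$, with probability $p_\infty=p$;
- each power of two $\ell$ with $1\le\ell\le3H$, with probability $p_\ell=p/d$;
- "none" otherwise.

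There are at most $d$ finite labels, so $\sum_\ell p_\ell\le2p$.

A *step* is one sweep or one arrival. For a step number $\tau\ge1$, let $\tau^-$ be $\tau$ with its lowest set bit cleared. The noise is $\nu_0=0$ and $\nu_\tau=\nu_{\tau^-}+\zeta_\tau$. The $\zeta_\tau$ are independent integers with law $\varphi(z)\propto e^{-|z|/\sigma}$.

### 3.3 Basic Operations

*3.3.1 Update.* The counter $\tau$ starts at 0.

---

**Algorithm 1:** Processing an arrival $f$

1. **while** (number of entries) $+\ \nu_\tau>k+g$ **do**
2. &emsp; decrement all counters and remove the entries that reach 0;
3. &emsp; Tick.
4. **if** $f$ has an entry **then** increment its counter;
5. **else** draw a label $\ell$ and, unless it is "none", admit $(f,1,\ell)$.
6. **if** $f$ has an entry with $c=\ell$ **then** remove it (it *retires*).
7. Tick.

**Tick:** Increment $\tau$ and draw $\nu_\tau$. If $|\nu_\tau|>g$, *abort*: empty the table and ignore the rest of the stream.

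---

*3.3.2 Query.* A query returns the key's counter, or 0 if the key is absent.

## 4 MATHEMATICAL ANALYSIS

We first bound the resources and then the regret. All proofs are in Appendix B.

### 4.1 Space, Time and One-Sided Error

THEOREM 4.1. *Tenure-Sketch never holds more than $k+2g+1=k+O(\log^3N)$ keys, and no counter exceeds the frequency of its item. Besides its hash table of entries, it uses $O(\log N)$ words. With unit-cost sampling of labels and noise, an arrival takes $O(1)$ amortized expected time.*

PROOF. See Appendix B.2. □

### 4.2 Regret Bound

THEOREM 4.2. *For $1\le k\le N$ and every fixed stream of length $N$, Tenure-Sketch satisfies*
$$\mathbb E[\text{hits}-\text{admissions}]\ \ge\ \mathrm{OPT}_k-O(\sqrt{kN}).$$

PROOF. See Appendix B.3. □

The proof rests on a bound for one item. Define the *ideal run* by ignoring the abort rule and running for exactly $n$ steps, with idle steps once the stream has ended. In this run:

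- $\Lambda$ is the number of sweeps;
- $V'(f)$ is the number of arrivals of $f$ that are read;
- $c(f)$ is the final counter of $f$;
- $R(f)$ is the sum of the limits of its retired entries.

THEOREM 4.3. *For every item $f$, the quantity $\Delta(f)=V'(f)-\Lambda-c(f)-R(f)$ satisfies $\mathbb E\,\Delta(f)\le801H$.*

PROOF. See Appendix B.4. □

### 4.3 Tables with Exactly k Entries

COROLLARY 4.4. *For $2\le k\le N$, there is an equality-testing table that never holds more than $k$ keys and has regret*
$$O\!\left(\sqrt{kN}+\frac{N\log^3k}{k}\right)$$
*on every fixed stream of length $N$. In particular, the regret is $O(\sqrt{kN})$ when $N\le k^3/\log^6k$.*

PROOF. See Appendix B.5. □

Bhattacharjee, Banerjee and Sinha [5, Lemma 2.2 and Theorem 2.3] show that, for $N\ge Ck$, every online cache of capacity $k$ falls $\Omega(\sqrt{kN})$ hits short of $\mathrm{OPT}_k$ on some stream. Their bound allows unlimited metadata and free reconfiguration. Corollary 4.4 is therefore optimal for $Ck\le N\le k^3/\log^6k$.

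## 5 LOWER BOUNDS

The first bound shows that additional entries would not improve Theorem 4.2.

THEOREM 5.1. *For $1\le k\le N$, every equality-testing table, of any capacity, has regret at least $\sqrt{kN}$ on some stream of length $N$.*

PROOF. See Appendix B.6. □

The second shows that no choice of per-bucket statistics can replace the spare entries when $k=1$.

THEOREM 5.2. *For $N\ge2$ and every equality-testing table with one entry, there is a stream of length $N$ on which the expected number of hits is $\mathrm{OPT}_1-\Omega(N/\log^2N)$ or less.*

PROOF. See Appendix B.7. □

## 6 RELATED WORK

We review the closest work and the origins of our tools.

**Replacement-Based Sketches:** Guarantees for Misra–Gries [8] and its successors [1–3] concern the counts reported at the end of the stream. A recent analysis of Elastic Sketch treats random stationary streams [14]. Sampling with selective eviction also finds $\ell_2$ heavy hitters in arbitrary order, using polylogarithmic space [15]. These works do not compare the table's hits with $\mathrm{OPT}_k$.

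**No-Regret Caching:** Paschos et al. [4] obtained regret $O(\sqrt{kN})$ for fractional caches. Later work gave the matching lower bound and integral policies [5], switching costs [6], and logarithmic update time [7]. All of these keep state for keys that are not fully cached. We are not aware of an earlier policy that stores only its resident keys and whose worst-case regret per arrival vanishes as $k$ and $N/k$ grow.

**Learning with Little Memory:** Peng and Rubinstein [16] obtain regret $\tilde O(\sqrt{mT})$ for $m$ experts over $T$ rounds with polylogarithmic memory; see also [17]. They meet the same obstacle that sampling the best expert changes its own eviction time. Their solution uses a pool of candidates that is a polylogarithmic factor larger than the one expert being played. Our overhead is additive, though in Theorem 4.2 the spare entries also earn hits. Theorem 5.2 adapts the multi-scale noise idea behind the hidden-bandit lower bound of Feige, Koren and Tennenholtz [18].

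**Noise Against Adaptivity:** Our view of a counter as a stack of sampled units comes from sample-and-hold with deletions [19]. Differential privacy was used to protect a sketch's coins in [20], and to protect sampling sketches with resets in [21]. Lemma B.4 is in the spirit of privacy amplification by subsampling. Bounding bias through relative entropy follows Russo and Zou [22]. The retirement rule, and the argument that its gains pay for the leaked information, are to our knowledge new.

## 7 CONCLUSIONS

On any fixed stream, a table that forgets every key it evicts can match the top $k$ items up to $O(\sqrt{kN})$ in expectation, given $O(\log^3N)$ spare entries. We have not determined the least number of spare entries needed. We also do not know whether the second term of Corollary 4.4 is necessary for large $k$. Extending the guarantee from frequency to persistence remains open.

## A DEFINITION OF SYMBOLS

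| Symbol | Definition |
|---|---|
| $N$, $k$ | stream length, benchmark size |
| $n=2^d-1$ | number of steps in the ideal run |
| $H$, $p$ | $\lceil\sqrt{N/k}\rceil$ and $1/(100H)$ |
| $\sigma$, $g$ | noise scale, noise bound |
| $\beta$ | $d/\sigma=10^{-6}/d$ |
| $B_\tau$ | the block of steps $\{\tau^-+1,\dots,\tau\}$ |
| $\Lambda$, $R(f)$ | number of sweeps, retired total of $f$ |

"Time $t$" means just after step $t$. We write $e^{\pm x}$ for a factor in $[e^{-x},e^x]$.

## B MATHEMATICAL ANALYSIS

### B.1 The Noise

Blocks of equal length are disjoint, and there are $d$ possible lengths. We use two consequences.

- **(F1)** Every step lies in at most $d$ blocks.
- **(F2)** The blocks $B_\tau,B_{\tau^-},\dots$ partition $\{1,\dots,\tau\}$, and there are at most $d$ of them.

LEMMA B.1. *For any $\sigma\ge1$ and $d\ge2$, $\Pr[\max_{\tau\le n}|\nu_\tau|>10\sigma d]\le n^{-5}$.*

PROOF. With $y=e^{-1/(2\sigma)}$, summing two geometric series gives
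$$\mathbb E\,e^{\zeta/(2\sigma)}=\frac{(1+y)^2}{1+y+y^2}\le\frac43.$$
By (F2), Markov's inequality and a union bound, the probability is at most $2n(4/3)^de^{-5d}\le2e^{-4d}\le n^{-5}$. □

### B.2 Proof of Theorem 4.1

Until an abort, $|\nu_\tau|\le g$. An arrival is thus processed only when there are at most $k+2g$ entries, and a sweep occurs only when there are more than $k$.

Counters grow only on arrivals of their own key, so they never overestimate. Each arrival adds at most 1 to the sum of the counters. Each sweep subtracts 1 per entry visited. Hence there are at most $N$ sweeps, and they take $O(N)$ time in total.

The values $\nu_\tau,\nu_{\tau^-},\dots$ are kept on a stack of height at most $d+1$, at amortized constant cost. □

### B.3 Proof of Theorem 4.2

Let $\mathcal G$ be the event that $|\nu_\tau|\le g$ for all $\tau\le n$. On $\mathcal G$ the real and ideal runs agree. There are then at most $N$ sweeps and $n\ge2N$, so the whole stream is read.

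Every hit or admission adds 1 to a counter. That unit is later swept away, retired, or left in a final counter. Let $\mathcal C$ consist of the top $k$ items, or all items if there are fewer. On $\mathcal G$, every sweep covers more than $k$ entries, so

$$\text{hits}+\text{admissions}\ \ge\ k\Lambda+\sum_{f\in\mathcal C}\big(c(f)+R(f)\big)\ \ge\ \mathrm{OPT}_k-\sum_{f\in\mathcal C}\Delta(f).$$

The expected number of admissions is at most $2pN$. Off $\mathcal G$, the stability is at least $-N$ and $|\Delta(f)|\le n$. By Lemma B.1, this event changes the expectation by at most 1. Theorem 4.3 now gives

$$\mathbb E[\text{hits}-\text{admissions}]\ge\mathrm{OPT}_k-801kH-4pN-1=\mathrm{OPT}_k-O(\sqrt{kN}).\qquad\square$$

### B.4 Proof of Theorem 4.3

We compare the true process with one in which the sweeps ignore $f$. We cut time into rounds and show that each round leaks $O(\beta)$ information, while every round but the last earns $\Omega(H/d)$ through retirement.

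#### B.4.1 Reduction to one item

Fix $f$. Draw the labels of all arrivals of other items in advance, and condition on them. Give each step $\tau$ an independent label $\xi_\tau$, to be used if $f$ misses at that step. Define:

- $Y_\tau=1$ if $f$ has an entry at time $\tau$, and $Y_\tau=0$ otherwise;
- $Z_\tau=Y_\tau-Y_{\tau^-}+\zeta_\tau$;
- $\chi_\tau=+1$ if step $\tau$ reads $f$, $\chi_\tau=-1$ if it is a sweep, and $\chi_\tau=0$ otherwise.

By (F2), $Y_\tau+\nu_\tau=Z_\tau+Z_{\tau^-}+\cdots$. The other entries depend only on which steps were sweeps. By induction, **$\chi_\tau$ is a fixed function of $Z_1,\dots,Z_{\tau-1}$.** We use nothing else about $\chi$. Note that
$$\Delta(f)=\sum_\tau\chi_\tau-c(f)-R(f).$$

Let $P$ be the law of $(\xi,Z)$. Let $Q$ be the law under which the $Z_\tau$ are i.i.d. with law $\varphi$ and independent of $\xi$. Under both laws, $\chi$ and $Y$ are the same functions of $(\xi,Z)$. Then

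$$\frac{dP}{dQ}=\prod_{\tau\le n}w_\tau,\qquad w_\tau=\frac{\varphi(Z_\tau-Y_\tau+Y_{\tau^-})}{\varphi(Z_\tau)}=e^{\pm1/\sigma}.$$

We have $w_\tau=1$ when $Y_\tau=Y_{\tau^-}$. By (F1), the blocks containing any one step contribute a total factor $e^{\pm\beta}$.

#### B.4.2 Units and tenancies

The notions in this subsection depend on $\chi$ alone.

Each step $s$ with $\chi_s=+1$ starts a *unit*. Its value at time $t$ is $1+\chi_{s+1}+\dots+\chi_t$, and it dies when this first reaches 0. Live units form a stack: from youngest to oldest, their values are $1,2,3,\dots$.

A *tenancy* $(s,\ell)$ is a unit $s$ together with a label $\ell\neq$ "none". It ends at the first time $t(s,\ell)\ge s$ at which the unit's value is 0 or $\ell$, with $t(s,\ell)=\infty$ if there is none. It is *active* during $[s,t(s,\ell))$. If $f$ is admitted at step $s$ with label $\ell$, its entry lasts exactly while this tenancy is active, and its counter equals the unit's value.

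Let $h_t(s)$ be the largest value of unit $s$ up to time $t$. Define the *area*
$$A(a,t)=\sum_{a<s\le t,\ \chi_s=+1}h_t(s).$$
For $a<n$, let $b(a)$ be the first $t$ with $A(a,t)\ge H^2$, or $n$ if there is none.

For a given $a$, let $v_t$ be the number of live units started after $a$. For a block $B_\tau\subseteq(a,b(a)]$, let $\rho_\tau$ be the maximum minus the minimum of $v_t$ over $\tau^-\le t\le\tau$.

LEMMA B.2.

*(a) $A(a,b(a))\le4H^2$, and $v_t\le3H$ for $a\le t\le b(a)$.*

*(b) $\sum\rho_\tau^2\le16dH^2$, summed over the blocks in $(a,b(a)]$.*

*(c) For each such block and each $\ell$, at most $3\rho_\tau$ tenancies $(s,\ell)$ with $s>a$ are active at exactly one of the times $\tau^-$ and $\tau$.*

PROOF. (a) The live units started after $a$ have values $1,\dots,v_t$, so $v_t^2\le2A(a,t)$. One step raises the area by at most $v_{t-1}+1$. Hence $A(a,b(a))\le H^2+\sqrt2H+1\le4H^2$, and $v_t\le\sqrt8H$.

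(b) If $v$ rises by $\rho_\tau$ within the block, then units started in the block attain the values $1,\dots,\rho_\tau$ simultaneously. If it falls by $\rho_\tau$, then units with those values die in the block. Either way, the units that start or die in $B_\tau$ contribute at least $\rho_\tau^2/2$ to the area. By (F1), each unit is counted for at most $2d$ blocks. So $\sum\rho_\tau^2\le4d\,A(a,b(a))$.

(c) There are three possibilities for the unit.

- It starts in the block and is live at time $\tau$.
- It is live at time $\tau^-$ and dies in the block, so its value at time $\tau^-$ is at most $\rho_\tau$.
- It is live at time $\tau^-$ and reaches $\ell$ in the block, so its value at time $\tau^-$ lies in $[\ell-\rho_\tau,\ell-1]$.

Each case covers at most $\rho_\tau$ units. □

#### B.4.3 Averaging over the labels

Fix $Z$, and hence $\chi$. Let $\mathbb E_a$ average over the labels after step $a$, with $f$ started absent at time $a$. Put $W(a,b)=\prod_{B_\tau\subseteq(a,b]}w_\tau$, and define

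$$M(a,b)=\mathbb E_a\,W(a,b),\qquad m(a,b)=\mathbb E_a\big[W(a,b)\mathbf 1\{Y_b=0\}\big],\qquad u(a,b)=\mathbb E_a\mathbf 1\{Y_b=0\}.$$

These are functions of $Z_1,\dots,Z_b$, with $m\le M$ and $M(b,b)=1$.

By a *history at $a$* we mean values of $(\xi_\tau,Z_\tau)_{\tau\le a}$ with $Y_a=0$. Given a history at $a$,

$$\prod_{a<\tau\le b}w_\tau=e^{\pm\beta}\,W(a,b),\tag{1}$$

because every additional block on the left contains step $a+1$.

LEMMA B.3. *Let $(s,\ell)$ be a tenancy with $a<s\le b$, and let $t=\min\{t(s,\ell),b\}$. Then*
$$\mathbb E_a\big[W(a,b)\,\mathbf 1\{f\text{ is admitted at }s\text{ with label }\ell\}\big]=e^{\pm2\beta}\,p_\ell\;m(a,s-1)\,M(t,b).$$

PROOF. The event is $\{Y_{s-1}=0,\ \xi_s=\ell\}$. Blocks containing step $s$ or step $t$ contribute $e^{\pm2\beta}$. Blocks strictly between these steps have $Y=1$ at both ends and contribute 1. The remaining blocks contribute $W(a,s-1)\,W(t,b)$. If $t<b$, then $f$ is absent at time $t$ and the later labels are independent of the earlier ones. The expectation therefore factors. □

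Call $a$ *regular* if $|M(a',b')-1|\le2\beta$ whenever $a\le a'\le b'\le b(a)$. This property is determined by $Z_1,\dots,Z_{b(a)}$.

LEMMA B.4. *Under $P$, given any history at $a<n$, the probability that $a$ is not regular is at most $n^{-10}$.*

PROOF. Let $\kappa$ be the first $b'$ at which the condition fails for some $a'$, or $b(a)$ if it never fails. This is a stopping time for $Z$.

We first work under $Q$. Fix $a'\ge a$, and consider $M(a',\tau)$ for $\tau\ge a'$, stopped at $\kappa$. Its increment at step $\tau$ is 0 if $\tau^-<a'$. Otherwise it is
$$\mathbb E_{a'}\big[W(a',\tau-1)(w_\tau-1)\big].$$
For fixed labels, $Y_\tau-Y_{\tau^-}$ is determined by $Z_1,\dots,Z_{\tau-1}$, and $w_\tau$ has mean 1 over $Z_\tau$. So the process is a martingale.

Now let $\tau\le\kappa$. We have $|w_\tau-1|\le1.1/\sigma$. Also, $w_\tau\ne1$ only if $f$ was admitted into one of the tenancies counted in Lemma B.2(c). For such a tenancy $(s,\ell)$, the expectation of $W(a',\tau-1)$ on that event is at most
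$$e^{2\beta}(1+2\beta)^2p_\ell\le1.1\,p_\ell.$$
This follows from Lemma B.3 when $s<\tau$, since the condition has not failed before step $\tau$. It is immediate when $s=\tau$. The increment is therefore at most
$$\frac{1.1}{\sigma}\cdot3\rho_\tau\cdot1.1\cdot2p\ \le\ \frac{8p\rho_\tau}{\sigma}$$
in absolute value.

These bounds are determined by $Z_1,\dots,Z_{\tau-1}$. By Lemma B.2(b), their squares sum to at most $1024p^2H^2d/\sigma^2\le d/(9\sigma^2)$. By the maximal Azuma–Hoeffding inequality with predictable bounds, the martingale deviates from 1 by more than $2\beta$ with probability at most $2e^{-18d}$. A union bound over $a'$ shows that $a$ is irregular with $Q$-probability at most $2ne^{-18d}$.

Irregularity is determined by $Z_1,\dots,Z_\kappa$. By (1), the conditional density of $Z_{a+1},\dots,Z_\kappa$ under $P$, relative to $Q$, is at most
$$e^\beta M(a,\kappa)\le e^\beta(1+2\beta)e^{1/\sigma}\le2.$$
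Finally, $4ne^{-18d}\le n^{-10}$. □

LEMMA B.5. *If $a$ is regular and $a\le t\le b(a)$, then $m(a,t)\ge0.9$ and $m(a,t)\le(1+4\beta)\,u(a,t)$.*

PROOF. Split according to the tenancy that $f$ occupies at time $t$. By Lemma B.3,

$$1=u(a,t)+\sum p_\ell\,u(a,s-1),\qquad M(a,t)=m(a,t)+\sum e^{\pm2\beta}p_\ell\,m(a,s-1).$$

Both sums run over the tenancies $(s,\ell)$ with $s>a$ that are active at time $t$. By Lemma B.2(a), $\sum p_\ell\le3H\cdot2p=0.06$. Hence $u(a,t)\ge0.94$.

We show that $|m(a,t)-u(a,t)|\le3\beta$ by induction on $t$. Subtract the two identities, and use $(1+2\beta)(e^{2\beta}-1)\le3\beta$. This gives
$$|m(a,t)-u(a,t)|\le2\beta+0.06\,(3\beta+3\beta)\le3\beta.$$
Both claims follow. □

#### B.4.4 Rounds

The first round starts at time 0. A round that starts at $a$ ends at the first time $a^+\ge b(a)$ at which $f$ is absent, or at $n$ if there is none. If $a^+<n$, the next round starts at $a^+$.

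Let $J\le n$ be the number of rounds. Every round but the last has $A(a,b(a))\ge H^2$. By Lemma B.4, some round has an irregular start with $P$-probability at most $n^{-9}$.

The *record* of a round consists of $Z_{a+1},\dots,Z_{a^+}$ and the tenancy, if any, that $f$ occupies at time $b(a)$. Records do not list the tenancies that ended earlier in the round. This omission is what keeps the leak small.

LEMMA B.6 (GAIN). $\displaystyle\mathbb E_P\,R(f)\ge\frac{H}{200d}\,\big(\mathbb E_PJ-2\big)$.

PROOF. Consider a round starting at $a$, and write $b=b(a)$. Condition on the history at $a$ and on $Z_{a+1},\dots,Z_b$. Suppose that $a$ is regular and $A(a,b)\ge H^2$.

Take a tenancy $(s,\ell)$ with $a<s\le b$, and let $t$ be as in Lemma B.3. By Bayes' rule, (1), and Lemmas B.3 and B.5, the conditional probability that $f$ is admitted into it is at least
$$e^{-4\beta}\,p_\ell\,\frac{m(a,s-1)\,M(t,b)}{M(a,b)}\ \ge\ \frac{p_\ell}2 .$$

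If $\ell\le h_b(s)$, such an entry retires by time $b$ and adds $\ell$ to $R(f)$. By Lemma B.2(a), $h_b(s)\le3H$, so every power of two up to $h_b(s)$ is a label. These powers sum to at least $h_b(s)$. The conditional expected amount retired during $(a,b]$ is therefore at least
$$\frac p{2d}\,A(a,b)\ \ge\ \frac H{200d}.$$

The expected number of rounds that meet our two suppositions is at least $\mathbb E_PJ-1-n\cdot n^{-9}$. Summing over rounds proves the lemma. □

LEMMA B.7 (LEAK). *Let $\mathcal K$ be the relative entropy of the law of the sequence of records under $P$ with respect to its law under $Q$. Then $\mathcal K\le7\beta\,\mathbb E_PJ+1$.*

PROOF. Fix a history at the start $a$ of a round, and a possible record for that round. Let $I$ be the indicator that, at time $b(a)$, $f$ occupies the recorded tenancy, or is absent if none is recorded. The ratio of the record's conditional probabilities under $P$ and $Q$ is
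$$\frac{\mathbb E_a\big[I\prod_{a<\tau\le a^+}w_\tau\big]}{\mathbb E_a\,I}.$$

If no tenancy is recorded, then $a^+=b(a)$. By (1), the ratio is at most $e^\beta\,m(a,a^+)/u(a,a^+)$.

If $(s,\ell)$ is recorded, then $a^+=\min\{t(s,\ell),n\}$ and $\mathbb E_aI=p_\ell\,u(a,s-1)$. By (1) and Lemma B.3, the ratio is at most $e^{3\beta}\,m(a,s-1)/u(a,s-1)$.

For regular $a$, Lemma B.5 bounds both expressions by $e^{7\beta}$. For any $a$, the ratio is at most $e^{(a^+-a)/\sigma}$.

The record's conditional $Q$-probability depends on the history only through the earlier records. Whether $a$ is regular is determined by the records up to this one. Averaging over histories shows that the same bounds hold when we condition only on the earlier records.

Multiply over the rounds. The log-likelihood ratio is at most $7\beta J$ if all starts are regular, and it is always at most $n$. Taking expectations under $P$ proves the claim. □

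#### B.4.5 The surplus that is missed

Call a unit *final* if it is live at time $n$. There are at least $\sum_\tau\chi_\tau$ final units.

Let $D$ be the number of final units that precede the admission of $f$ at a final unit with label $\infty$. If there is no such admission, let $D$ count all final units. After such an admission $f$ never leaves, and $c(f)$ equals the number of remaining final units, including that one. Hence

$$\Delta(f)\le D-R(f).\tag{2}$$

The records determine $\chi$ and the state of $f$ at time $n$, so they determine $D$.

LEMMA B.8. $\mathbb E_Q\,e^{pD/4}\le2$.

PROOF. Under $Q$ we may fix $Z$, which fixes the final units and leaves the labels independent. A unit that is live when a final unit starts lies below it in the stack, so it is also final. Thus, when a final unit starts, $f$ is either absent or occupies a tenancy of an earlier final unit.

Consider a final unit at which $f$ misses. There are three cases.

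- With probability $p$ the label is $\infty$, and $D$ stops growing.
- With probability $q\le p$ the label is some finite $\ell\le3H$. The entry then covers at most $\ell$ final units, including its own, since each of them permanently raises its counter.
- Otherwise, this unit alone is added to $D$.

With $\lambda=p/4$, we have
$$(1-p-q)\,e^\lambda+q\,e^{3H\lambda}\le1-p+1.1\lambda+3.3\,pH\lambda\le1-p/2.$$

Now induct on the number of final units that remain, starting from one at which $f$ misses. If none remains, the exponential moment is 1. Otherwise it is at most $p+(1-p/2)\cdot2=2$. The first final unit is a miss, so the lemma follows. □

We can now finish the proof. The Donsker–Varadhan inequality states that $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\,e^X$. Apply it to the laws of the records, with $X=pD/4$. Lemmas B.7 and B.8 give

$$\mathbb E_PD\ \le\ 400H\,\big(7\beta\,\mathbb E_PJ+2\big)\ \le\ \frac{H}{200d}\,\mathbb E_PJ+800H,$$

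where we used $\beta=10^{-6}/d$. Subtracting Lemma B.6 cancels the term in $J$. By (2),
$$\mathbb E\,\Delta(f)\le800H+\frac{H}{100d}\le801H.\qquad\square$$

### B.5 Proof of Corollary 4.4

First consider a stream of length $L\le k^3$. Its noise bound is $g=O(\log^3k)$. Let $k'=k-2g-1$.

If $1\le k'\le L$, run Tenure-Sketch with parameter $k'$. It holds at most $k$ keys, and $\mathrm{OPT}_k-\mathrm{OPT}_{k'}\le(2g+1)L/k$. Theorem 4.2 gives regret $O(\sqrt{kL}+L\log^3k/k)$.

If $k'<1$ or $k'>L$, keep the table empty. The regret is at most $L$, which satisfies the same bound in both cases.

If $N>k^3$, restart every $k^3$ arrivals. There are at most $2N/k^3$ segments, each with regret $O(k^2\log^3k)$. The optima of the segments sum to at least $\mathrm{OPT}_k$. □

### B.6 Proof of Theorem 5.1

Let $q=1/\sqrt{kN}$, so that $kq\le1$. Draw the arrivals independently. Each of $k$ special items has probability $q$, and otherwise the arrival is a fresh item that never recurs. Then $\mathbb E\,\mathrm{OPT}_k\ge kqN=\sqrt{kN}$.

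Condition on the past, on the table's coins, and on the current arrival being a miss. If $j\le k$ special items are absent, the arrival is special with probability $jq/(jq+1-kq)\le kq$. The table cannot base its admission decision on anything else.

Attribute each hit to the admission that brought its key in. A special item has at most $qN$ later arrivals in expectation, and a fresh item has none. Therefore
$$\mathbb E[\text{hits}]\le kq^2N\cdot\mathbb E[\text{admissions}]=\mathbb E[\text{admissions}].$$
The expected stability is at most 0, so some stream has regret at least $\sqrt{kN}$. □

### B.7 Proof of Theorem 5.2

Use the noise of Section 3.2, now indexed by arrivals, with $\sigma=d$ and $g=10d^2$. Let $\delta=1/(20(g+1))$. Let $\pi_t=1/6+\delta\bar\nu_t$, where $\bar\nu_t$ is $\nu_t$ clipped to $[-g-1,g+1]$.

Given the noise, the arrivals are independent. Arrival $t$ is $f_0$ with probability $\pi_t+\delta$, each of $f_1$ and $f_2$ with probability $\pi_t$, and a fresh item otherwise. Fix the table's coins and a time $t$. Let $\alpha$ be the probability that the table holds $f_0$ when arrival $t$ comes.

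Describe an outcome of this event by four things: the noise, the time $s<t$ at which the held key was admitted, the arrivals up to $s$, and the hit/miss answers strictly between $s$ and $t$. For outcomes with $\max|\nu_\tau|\le g$, make two changes.

1. Replace arrival $s$ by the first of $f_1,f_2$ that was not held at that moment. It is still a miss, and its probability falls by a factor of at most 2.
2. Add 1 to $\zeta_\tau$ for every block containing $s+1$. By (F2), this raises $\nu_r$ by 1 exactly when $r>s$. By (F1), the probability of the noise falls by a factor of at most $e$.

After time $s$, the new key has the hit probabilities that $f_0$ had before the changes. The same answers are thus equally likely, and on those answers the table keeps the new key until time $t$. The map is injective, and its images are outcomes in which the table holds $f_1$ or $f_2$.

By Lemma B.1, $1-\alpha\ge(\alpha-n^{-5})/(2e)$, and hence $1-\alpha\ge1/7$. Whenever the table does not hold $f_0$, its hit probability is at least $\delta$ below the arrival probability of $f_0$. Summing over $t$ and averaging over the coins gives
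$$\mathbb E\,V(f_0)-\mathbb E[\text{hits}]\ge\delta N/7=\Omega(N/\log^2N).$$
Some fixed stream attains this gap, and $\mathrm{OPT}_1\ge V(f_0)$. □
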